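# A Short Proof of Dimension-Free Error Bounds for Ensemble Kalman Filters with Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman filters estimate the state of a partially observed dynamical system using a small number of interacting particles. For linear-Gaussian models, Al-Ghattas, Bao, and Sanz-Alonso proved that a filter with resampling approximates the Kalman mean and covariance at a rate determined by effective dimensions. This paper gives a short proof of their theorem. Both halves of an assimilation cycle add independent Gaussian noise to a conditionally fixed ensemble, so one lemma controls all sampling errors. We prove that lemma by evaluating the covariance error at a Gaussian test vector. The only external result used is Gaussian concentration for Lipschitz functions. The argument also removes the effective dimension of the observation noise from the bounds, and it applies to filters without resampling.

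**Key words.** Ensemble Kalman filter, resampling, effective dimension, sample covariance

**AMS subject classifications.** 62F15, 60G35, 62M05, 60B20

## 1. Introduction

A filter tracks an evolving state by alternating between a model forecast and the assimilation of new data. For linear-Gaussian models, the Kalman filter [11] does so exactly, but it must propagate a full covariance matrix. The ensemble Kalman filter (EnKF) [10, 5] uses the empirical covariance of $N$ particles instead, often with $N$ far below the state dimension. Al-Ghattas, Bao, and Sanz-Alonso [1] justified this practice for a variant, REnKF, which redraws its particles in each cycle. Their main theorem bounds all moments of the mean and covariance errors, after any fixed number of cycles, in terms of effective dimensions. This paper proves that theorem by a shorter and more elementary route.

### 1.1. Error Analysis of Ensemble Kalman Filters

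Large-ensemble convergence was established in [15, 17] and, for square-root filters, in [13]. Dimension-free bounds were obtained in [16] for a filter with inflation and projection, and in [2] for single updates and for square-root filters with deterministic dynamics. The paper [6] gives time-uniform bounds in the latter setting. Closest to our viewpoint are [8, 9], which describe each step of the stochastic EnKF as a Kalman step followed by a noncentral chi-square or Wishart fluctuation. The multivariate estimates in [9] are uniform in time but require $N$ to exceed the state dimension.

Effective dimensions enter through the sample covariance theorem of Koltchinskii and Lounici [12], first proved by generic chaining. Later proofs use decoupling with Gaussian comparison [18] or a variational principle [19]. Norms of random matrices and tensors are bounded by averaging moments over random directions in [3, 7].

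### 1.2. Our Contributions

The proof in [1] splits the forecast covariance into four terms and isolates a three-term *offset* in the analysis covariance. It then propagates four inductive bounds, estimating these terms separately. Its inputs are the theorem of [12], a cross-covariance bound from [2], concentration bounds for means and traces, and three continuity lemmas from [13].

Our proof uses none of these inputs. It rests on two observations.

1. The forecast and the analysis are instances of one operation: adding i.i.d. Gaussian vectors to a conditionally fixed ensemble. The expected moments of the result are exactly the Kalman update of the current moments. No offset or cross-covariance needs to be estimated.
2. The error of this operation can be bounded in operator norm by a scalar calculation. It suffices to take the $p$-th moment of its quadratic form at a Gaussian vector, with $p$ proportional to the effective dimension.

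We take the first observation from [8, 9], and induction on all moments at once from [15, 17, 13]. The second observation is in the spirit of [19, 3, 7], and the inequality behind it, Lemma A.3, is an easy part of the known two-sided moment estimates for Gaussian chaoses [14]. Our contribution is to combine these ideas into a short, self-contained, dimension-free argument. The result is also somewhat stronger than that of [1]; see Remarks 3.2 and 4.4.

### 1.3. Outline

Section 2 describes the model and the algorithm, and Section 3 states the theorem. Section 4 proves it, using two Gaussian inequalities derived in Appendix A. Section 5 concludes.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a random scalar, vector, or matrix $X$, we set $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The sets of positive semidefinite and positive definite $d\times d$ matrices are $\mathcal S^d_+$ and $\mathcal S^d_{++}$, ordered by $\preceq$. The relation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$. An ensemble $x=(x_1,\dots,x_N)$, always with $N\ge2$, has mean and covariance

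$$
\bar x=\frac1N\sum_{n=1}^N x_n,\qquad \operatorname{Cov}(x)=\frac1{N-1}\sum_{n=1}^N(x_n-\bar x)(x_n-\bar x)^\top .
$$

## 2. Problem Setting and Ensemble Kalman Filters

The state $u^{(j)}\in\mathbb R^d$ and the observation $y^{(j)}\in\mathbb R^k$ satisfy

$$
\begin{aligned}
&\text{(Initialization)}& u^{(0)}&\sim\mathcal N(\mu^{(0)},\Sigma^{(0)}),\\
&\text{(Dynamics)}& u^{(j)}&=Au^{(j-1)}+\xi^{(j)},& \xi^{(j)}&\sim\mathcal N(0,\Xi),\\
&\text{(Observation)}& y^{(j)}&=Hu^{(j)}+\eta^{(j)},& \eta^{(j)}&\sim\mathcal N(0,\Gamma).
\end{aligned}
$$

Here $\Sigma^{(0)}\in\mathcal S^d_{++}$, $\Xi\in\mathcal S^d_+$, and $\Gamma\in\mathcal S^k_{++}$, and the initial state and all noise variables are independent. For $C\in\mathcal S^d_+$, define the gain and covariance-update operators

$$
\mathscr K(C)=CH^\top(HCH^\top+\Gamma)^{-1},\qquad \mathscr C(C)=(I-\mathscr K(C)H)C .
$$

The law of $u^{(j)}$ given $y^{(1)},\dots,y^{(j)}$ is $\mathcal N(\mu^{(j)},\Sigma^{(j)})$, where the Kalman filter computes

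$$
\begin{aligned}
&\text{(Forecast)}& m^{(j)}&=A\mu^{(j-1)},& C^{(j)}&=A\Sigma^{(j-1)}A^\top+\Xi,\\
&\text{(Analysis)}& \mu^{(j)}&=m^{(j)}+\mathscr K(C^{(j)})(y^{(j)}-Hm^{(j)}),& \Sigma^{(j)}&=\mathscr C(C^{(j)}).
\end{aligned}
$$

The following algorithm approximates this recursion.

**Algorithm 2.1 (REnKF [1]).** Set $\widehat\mu^{(0)}=\mu^{(0)}$ and $\widehat\Sigma^{(0)}=\Sigma^{(0)}$. For $j=1,2,\dots$, perform the following steps. Each step uses fresh draws, i.i.d. over $1\le n\le N$.

1. **Resampling.** Draw $z_n^{(j)}\sim\mathcal N(\widehat\mu^{(j-1)},\widehat\Sigma^{(j-1)})$.
2. **Forecast.** Draw $\xi_n^{(j)}\sim\mathcal N(0,\Xi)$ and set $\widehat u_n^{(j)}=Az_n^{(j)}+\xi_n^{(j)}$. Let $\widehat m^{(j)}$ and $\widehat C^{(j)}$ be the mean and covariance of this ensemble.
3. **Analysis.** Draw $\eta_n^{(j)}\sim\mathcal N(0,\Gamma)$ and, with $\widehat K^{(j)}=\mathscr K(\widehat C^{(j)})$, set
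$$
u_n^{(j)}=(I-\widehat K^{(j)}H)\widehat u_n^{(j)}+\widehat K^{(j)}(y^{(j)}+\eta_n^{(j)}).
$$
Output the mean $\widehat\mu^{(j)}$ and covariance $\widehat\Sigma^{(j)}$ of this ensemble.

## 3. Non-asymptotic Error Bounds

### 3.1. Setting and Preliminaries

As in [1], the observations are held fixed, and expectations refer to the draws made by the algorithm. The *effective dimension* of $Q\in\mathcal S^d_+$ is $r_2(Q)=\operatorname{Tr}(Q)/|Q|$, with the convention $r_2(0)=0$. Throughout,

$$
r:=r_2(\Sigma^{(0)})\vee r_2(\Xi)\ge1,\qquad \varepsilon:=\sqrt{r/N}.
$$

### 3.2. Main Result

**Theorem 3.1.** *Run Algorithm 2.1 with $N\ge r$. For every $j\ge1$ and $q\ge1$,*

$$
\|\widehat\mu^{(j)}-\mu^{(j)}\|_q\le c_1\sqrt{\frac rN},\qquad
\|\widehat\Sigma^{(j)}-\Sigma^{(j)}\|_q\le c_2\sqrt{\frac rN}.
$$

*The constant $c_2$ depends only on*

$$
|\Sigma^{(0)}|,\ |A|,\ |H|,\ |\Gamma^{-1}|,\ |\Xi|,\ q,\ j. \tag{3.1}
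$$

*The constant $c_1$ depends only on these quantities and on $\{|y^{(\ell)}-Hm^{(\ell)}|\}_{\ell\le j}$.*

**Remark 3.2 (Comparison with [1]).** The main result of [1], Theorem 3.2 there, has $r\vee r_2(\Gamma)$ in place of $r$ in both the hypothesis and the bounds, and its constants may also depend on $|\Gamma|$. It therefore follows from Theorem 3.1. We can drop $r_2(\Gamma)$ because the observation perturbations reach the ensemble only through the gain, and $\mathscr K(C)\Gamma\mathscr K(C)^\top\preceq C$ by Lemma 4.2.

## 4. Proof of Theorem 3.1

For a random $X$ and a deterministic $b>0$, write $X=O(b)$ if $\|X\|_q\le cb$ for **every** $q\ge1$, with $c$ depending only on (3.1). Write $X=O_y(b)$ if $c$ may also depend on $\{|y^{(\ell)}-Hm^{(\ell)}|\}_{\ell\le j}$. These relations can be added, and they can be multiplied because $\|XY\|_q\le\|X\|_{2q}\|Y\|_{2q}$.

Let $(m,C)$ be a forecast or analysis pair of the Kalman filter. We say that a random pair $(\widetilde m,\widetilde C)\in\mathbb R^d\times\mathcal S^d_+$ *tracks* $(m,C)$ if

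$$
\widetilde m-m=O_y(\varepsilon),\qquad \widetilde C-C=O(\varepsilon),\qquad \operatorname{Tr}(\widetilde C)=O(r).
$$

We show by induction on $j$ that $(\widehat\mu^{(j)},\widehat\Sigma^{(j)})$ tracks $(\mu^{(j)},\Sigma^{(j)})$, which proves the theorem.

### 4.1. Preliminary Results

**Lemma 4.1 (Adding Gaussian Noise to an Ensemble).** *Let $x_n=a_n+g_n$ for $1\le n\le N$, where the $a_n\in\mathbb R^d$ are deterministic and the $g_n$ are i.i.d. $\mathcal N(0,Q)$. Suppose that $1\le r\le N$, and set*

$$
D=\operatorname{Cov}(a)+Q,\qquad s=|D|+\operatorname{Tr}(D)/r .
$$

*Then, for every $q\ge1$,*

$$
\|\bar x-\bar a\|_q\lesssim\varepsilon\sqrt{qs},\qquad
\|\operatorname{Tr}\operatorname{Cov}(x)\|_q\lesssim qsr,\qquad
\|\operatorname{Cov}(x)-D\|_q\lesssim qs\varepsilon .
$$

*Proof.* Let $X$ be the Gaussian $d\times N$ matrix with columns $(x_n-\bar x)/\sqrt{N-1}$. Then $XX^\top=\operatorname{Cov}(x)$. Moreover $\mathbb E[XX^\top]=D$, since the terms linear in $g$ are centered and $\mathbb E\operatorname{Cov}(g)=Q$.

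The first two bounds follow from (A.2). For the first, take $Z=\bar x-\bar a$, so that $\mathbb E|Z|^2=\operatorname{Tr}(Q)/N\le s\varepsilon^2$. For the second, let $Z$ list the entries of $X$, so that $|Z|^2=\operatorname{Tr}\operatorname{Cov}(x)$ has mean $\operatorname{Tr}(D)\le sr$.

For the third bound, put $M=XX^\top-D$ and $p=qr$, and fix $v\in\mathbb R^d$. The Gaussian vector $Z=X^\top v$ satisfies

$$
\mathbb E|Z|^2=v^\top Dv,\qquad |Z|^2-\mathbb E|Z|^2=v^\top Mv .
$$

Its covariance is $v^\top Qv/(N-1)$ times the orthogonal projection onto vectors with zero sum, so it has norm at most $2v^\top Dv/N$. By (A.1) and $\varepsilon\le1$,

$$
\|v^\top Mv\|_p\lesssim\Big(\sqrt{\frac pN}+\frac pN\Big)v^\top Dv\lesssim q\varepsilon\,v^\top Dv. \tag{4.1}
$$

Now let $v\sim\mathcal N(0,I_d)$ be independent of the ensemble. Apply Lemma A.3 conditionally on $M$, then (4.1) conditionally on $v$, and then (A.2) with $Z=D^{1/2}v$. This gives

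$$
p\|M\|_p\lesssim\|v^\top Mv\|_p\lesssim q\varepsilon\|v^\top Dv\|_p\lesssim q\varepsilon\big(\operatorname{Tr}(D)+p|D|\big)\le q\varepsilon ps,
$$

where the last step uses $p\ge r$. Divide by $p$ and note that $\|M\|_q\le\|M\|_p$. ∎

The next identities are standard in Kalman filtering; (4.2) is the Joseph form of the covariance update.

**Lemma 4.2 (Kalman Identities).** *Let $C,\widetilde C\in\mathcal S^d_+$, $K=\mathscr K(C)$, and $\widetilde K=\mathscr K(\widetilde C)$. Then*

$$
(I-KH)C(I-KH)^\top+K\Gamma K^\top=\mathscr C(C)\preceq C, \tag{4.2}
$$

$$
\widetilde K-K=(I-\widetilde KH)(\widetilde C-C)H^\top(HCH^\top+\Gamma)^{-1}. \tag{4.3}
$$

*Proof.* The definition of the gain can be written as $K\Gamma=(I-KH)CH^\top$. Substituting this into $K\Gamma K^\top$ gives the equality in (4.2), and the inequality holds because $KHC\succeq0$. The same relation for $\widetilde K$ gives

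$$
(\widetilde K-K)(HCH^\top+\Gamma)=\widetilde KHCH^\top+(I-\widetilde KH)\widetilde CH^\top-CH^\top=(I-\widetilde KH)(\widetilde C-C)H^\top ,
$$

which is (4.3). ∎

By (4.2), $|\Sigma^{(j)}|\le|C^{(j)}|\le|A|^2|\Sigma^{(j-1)}|+|\Xi|$. Hence the Kalman covariances are $O(1)$. Since $\varepsilon\le1$, so is the covariance in any pair that tracks them.

**Corollary 4.3 (Sampling Preserves Tracking).** *Suppose that, conditionally on a $\sigma$-field $\mathcal F$, the ensemble $x$ is as in Lemma 4.1, with $a$ and $Q$ measurable with respect to $\mathcal F$. If $(\bar a,D)$ tracks $(m,C)$, then so does $(\bar x,\operatorname{Cov}(x))$.*

*Proof.* The hypothesis gives $s=O(1)$. Apply Lemma 4.1 conditionally on $\mathcal F$, raise each bound to the power $q$, and take expectations. This yields $\bar x-\bar a=O(\varepsilon)$, $\operatorname{Tr}\operatorname{Cov}(x)=O(r)$, and $\operatorname{Cov}(x)-D=O(\varepsilon)$. The triangle inequality completes the proof. ∎

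### 4.2. Base Case

At $j=0$ both errors vanish, and $\operatorname{Tr}(\widehat\Sigma^{(0)})\le|\Sigma^{(0)}|r$.

### 4.3. Induction Step

Assume that $(\widehat\mu^{(j-1)},\widehat\Sigma^{(j-1)})$ tracks $(\mu^{(j-1)},\Sigma^{(j-1)})$. We omit the superscript $(j)$ on quantities at time $j$.

#### 4.3.1. Forecast Bounds

Conditionally on the first $j-1$ cycles, the forecast particles are i.i.d. Gaussian. They have the form in Lemma 4.1 with

$$
a_n=A\widehat\mu^{(j-1)},\qquad D=Q=A\widehat\Sigma^{(j-1)}A^\top+\Xi .
$$

The inductive hypothesis gives

$$
\begin{aligned}
\bar a-m&=A(\widehat\mu^{(j-1)}-\mu^{(j-1)})=O_y(\varepsilon),\\
D-C&=A(\widehat\Sigma^{(j-1)}-\Sigma^{(j-1)})A^\top=O(\varepsilon),\\
\operatorname{Tr}(D)&\le|A|^2\operatorname{Tr}(\widehat\Sigma^{(j-1)})+|\Xi|r=O(r).
\end{aligned}
$$

By Corollary 4.3, $(\widehat m,\widehat C)$ tracks $(m,C)$.

#### 4.3.2. Analysis Bounds

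Conditionally on everything drawn before the $\eta_n$, the gain $\widehat K$ is fixed. The analysis particles then have the form in Lemma 4.1 with

$$
a_n=(I-\widehat KH)\widehat u_n+\widehat Ky,\qquad Q=\widehat K\Gamma\widehat K^\top .
$$

Thus $\bar a=\widehat m+\widehat K(y-H\widehat m)$, and $D=\mathscr C(\widehat C)$ by (4.2).

Write $K=\mathscr K(C)$. For every $P\succeq0$ we have $|(HPH^\top+\Gamma)^{-1}|\le|\Gamma^{-1}|$. Hence $|\widehat K|\le|\widehat C||H||\Gamma^{-1}|=O(1)$, and (4.3) gives $\widehat K-K=O(\varepsilon)$. Therefore

$$
\begin{aligned}
\bar a-\mu&=(I-\widehat KH)(\widehat m-m)+(\widehat K-K)(y-Hm)=O_y(\varepsilon),\\
D-\Sigma&=(I-\widehat KH)(\widehat C-C)-(\widehat K-K)HC=O(\varepsilon),\\
\operatorname{Tr}(D)&\le\operatorname{Tr}(\widehat C)=O(r).
\end{aligned}
$$

By Corollary 4.3, $(\widehat\mu,\widehat\Sigma)$ tracks $(\mu,\Sigma)$. This completes the induction and proves Theorem 3.1. ∎

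**Remark 4.4 (Other Implementations).** Theorem 3.1 also holds for the following filters.

* *EnKF without resampling.* This filter starts from i.i.d. particles $u_n^{(0)}\sim\mathcal N(\mu^{(0)},\Sigma^{(0)})$, whose mean and covariance define $\widehat\mu^{(0)}$ and $\widehat\Sigma^{(0)}$, and it takes $z_n^{(j)}=u_n^{(j-1)}$. The base case is Corollary 4.3 with $a_n=\mu^{(0)}$ and $Q=\Sigma^{(0)}$. In Subsection 4.3.1, take $a_n=Au_n^{(j-1)}$ and $Q=\Xi$, which gives the same $\bar a$ and $D$.
* *Square-root filters.* Here the analysis mean and covariance are exactly the pair $(\bar a,D)$ of Subsection 4.3.2, so the last use of Corollary 4.3 is omitted. With resampling, this recovers [1, Remark 3.3].

## 5. Conclusions

We have derived the error bounds of [1] from one sampling lemma, used twice per cycle, and two Kalman identities. The proof shows that these finite-time bounds need neither resampling nor a restriction on the effective dimension of the observation noise. As in [1], the constants grow with $j$. A natural next step is to combine Lemma 4.1 with Riccati stability estimates such as those in [6, 9], with the aim of obtaining time-uniform, dimension-free bounds for stochastic filters.

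## References

[1] O. Al-Ghattas, J. Bao, and D. Sanz-Alonso, *Ensemble Kalman filters with resampling*, SIAM/ASA J. Uncertain. Quantif., 12 (2024); arXiv:2308.08751.

[2] O. Al-Ghattas and D. Sanz-Alonso, *Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization*, Inf. Inference, 13 (2024); arXiv:2208.03246.

[3] S. Bahmani, *Variational tail bounds for norms of random vectors and matrices*, arXiv:2503.17300, 2025.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[5] G. Burgers, P. J. van Leeuwen, and G. Evensen, *Analysis scheme in the ensemble Kalman filter*, Mon. Weather Rev., 126 (1998), pp. 1719–1724.

[6] X. Cheng, D. Sanz-Alonso, and N. Waniorek, *Time-uniform accuracy of ensemble Kalman filters with localization*, arXiv:2609.23927, 2026.

[7] S. Dartois and B. McKenna, *A moment-based approach to the injective norm of random tensors*, arXiv:2603.01342, 2026.

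[8] P. Del Moral and E. Horton, *A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters*, Ann. Appl. Probab., 33 (2023); arXiv:2107.01855.

[9] P. Del Moral, B. Nasri, and B. Rémillard, *Fluctuations and long-time stability of multivariate ensemble Kalman filters*, arXiv:2601.17392, 2026.

[10] G. Evensen, *Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics*, J. Geophys. Res., 99 (1994), pp. 10143–10162.

[11] R. E. Kalman, *A new approach to linear filtering and prediction problems*, J. Basic Eng., 82 (1960), pp. 35–45.

[12] V. Koltchinskii and K. Lounici, *Concentration inequalities and moment bounds for sample covariance operators*, Bernoulli, 23 (2017), pp. 110–133.

[13] E. Kwiatkowski and J. Mandel, *Convergence of the square root ensemble Kalman filter in the large ensemble limit*, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp. 1–17.

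[14] R. Latała, *Estimates of moments and tails of Gaussian chaoses*, Ann. Probab., 34 (2006), pp. 2315–2331.

[15] F. Le Gland, V. Monbet, and V.-D. Tran, *Large sample asymptotics for the ensemble Kalman filter*, in The Oxford Handbook of Nonlinear Filtering, Oxford University Press, 2011.

[16] A. J. Majda and X. T. Tong, *Performance of ensemble Kalman filters in large dimensions*, Comm. Pure Appl. Math., 71 (2018), pp. 892–937.

[17] J. Mandel, L. Cobb, and J. D. Beezley, *On the convergence of the ensemble Kalman filter*, Appl. Math., 56 (2011), pp. 533–541.

[18] R. van Handel, *Structured random matrices*, in Convexity and Concentration, Springer, 2017; arXiv:1610.05200.

[19] N. Zhivotovskiy, *Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle*, Electron. J. Probab., 29 (2024), article no. 13.

## Appendix A. Technical Results

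### A.1. Background Result

**Theorem A.1 (Gaussian Concentration [4, Theorem 5.6]).** *Let $g\sim\mathcal N(0,I_n)$, and let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz. Then $\mathbb P(|f(g)-\mathbb Ef(g)|\ge t)\le2e^{-t^2/(2L^2)}$ for all $t>0$.*

Integrating this tail bound gives $\|f(g)-\mathbb Ef(g)\|_p\lesssim L\sqrt p$ for $p\ge1$.

### A.2. Two Gaussian Inequalities

Both inequalities are known. We include their proofs to keep the argument self-contained.

**Lemma A.2 (Squared Norm of a Gaussian Vector).** *Let $Z\sim\mathcal N(b,S)$ and $\tau=\mathbb E|Z|^2$. For every $p\ge1$,*

$$
\big\||Z|^2-\tau\big\|_p\lesssim\sqrt{p\tau|S|}+p|S|, \tag{A.1}
$$

$$
\big\||Z|^2\big\|_p\lesssim\tau+p|S|\lesssim p\tau. \tag{A.2}
$$

*Proof.* Put $\rho=\mathbb E|Z|\le\sqrt\tau$ and $\delta=|Z|-\rho$. The map $g\mapsto|b+S^{1/2}g|$ is $|S|^{1/2}$-Lipschitz, so Theorem A.1 gives $\|\delta\|_{2p}\lesssim\sqrt{p|S|}$. Now (A.1) follows from

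$$
|Z|^2-\tau=2\rho\delta+\delta^2-\mathbb E\delta^2 .
$$

For (A.2), use $2\sqrt{p\tau|S|}\le\tau+p|S|$ and $|S|\le\operatorname{Tr}(S)\le\tau$. ∎

**Lemma A.3 (Gaussian Test Vectors).** *Let $M$ be a deterministic symmetric $d\times d$ matrix, and let $v\sim\mathcal N(0,I_d)$. For every $p\ge1$,*

$$
p|M|\lesssim\|v^\top Mv\|_p .
$$

*Proof.* Let $w$ be an independent copy of $v$. The vectors $v_\pm=(v\pm w)/\sqrt2$ are standard Gaussian, and $2v^\top Mw=v_+^\top Mv_+-v_-^\top Mv_-$. Hence $\|v^\top Mw\|_p\le\|v^\top Mv\|_p$.

Choose a unit vector $e$ with $|e^\top Me|=|M|$. The conditional expectation of $v^\top Mw$ given $e^\top v$ and $e^\top w$ is $(e^\top Me)(e^\top v)(e^\top w)$. By Jensen's inequality and independence,

$$
\|v^\top Mw\|_p\ge|M|\,\|\gamma\|_p^2,\qquad \gamma\sim\mathcal N(0,1).
$$

Finally, $\|\gamma\|_p\gtrsim\sqrt p$, because $\mathbb P(\sqrt p\le\gamma\le2\sqrt p)\ge(2\pi)^{-1/2}\exp(-2p)\ge\exp(-3p)$. ∎
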